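\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\title[Dimension-free control of semilinear heat equations]
{Dimension-Free Control of Lipschitz Semilinear Heat Equations on the
Torus and the Time Scale $\log^2 d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Machine learning methods for the control of partial differential
equations are aimed at high-dimensional problems, but their analysis
rests on controllability constants that depend on the dimension. We
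study this dependence for heat equations with a globally Lipschitz
nonlinearity $v(t,x,u)$ on the $d$-dimensional torus, with normalized
measure.

Suppose that the points lying at depth at least $r\le1$ inside the
control region fill a fixed fraction of the torus. We prove that the
equation is exactly controllable to trajectories, at a cost independent
of $d$ and $r$, as soon as $T\ge C\log^2(2d/r)$. For fixed $r$, this
order is optimal in the worst case. For every $M>0$ and all large $d$,
we construct such a region, filling almost the whole torus, and a
time-dependent potential bounded by $M$, for which null control costs at
least $\exp(d^{1/10})$ up to time $c\log^2 d$. Without a potential, the
corresponding threshold has order $\log d$.

For control regions that are only measurable, with a fixed volume
fraction, we show that the time $Cd$ suffices for a dimension-free cost.
We do not know whether this last order is optimal. The upper bounds come
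from unique continuation estimates whose constants do not depend on the
dimension.
\end{abstract}

\maketitle

\section{Introduction}

A heat equation with a globally Lipschitz nonlinearity can be steered
onto any of its trajectories, in any positive time, by a control acting
on any nonempty open set \cite{LR,FI}. Much is known about how the norm
of the control depends on the time and on the size of the lower-order
terms \cite{FCZ,DZZ}. In this theory the space dimension $d$ is fixed
and is absorbed into the constants.

Numerical work gives a reason to let $d$ vary. Kurbanov, Phung and Tran
\cite{KPT} compute controls of semilinear heat and wave equations by
physics-informed neural networks, motivated in part by the curse of
dimensionality, and they test their method in dimension ten. Their error
estimate for the heat equation \cite[Theorem 3.3]{KPT} contains the cost
of null controllability for a bounded potential $V(t,x)$. For the
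uncontrolled semilinear heat equation, neural networks are known to
avoid the curse of dimensionality \cite{HJKN}. For the control problem,
one question comes before the choice of an algorithm: when does there
exist an exact control whose size stays bounded as $d$ grows?

We show that the answer depends on the time horizon. For control regions
with a fixed fraction of interior points, the worst-case critical
horizon has order $\log^2 d$.

\subsection{Positioning with respect to existing controllability estimates}

The closest earlier results fall into four groups.

\smallskip\noindent
\textit{(A) Carleman and spectral estimates.}
Global Carleman estimates \cite{FI,FCZ} allow time-dependent potentials,
and hence nonlinear equations. They use a weight built from the geometry
of the control region, and they do not track $d$. For the equation
without potential, Kovrijkine's inequality \cite{Kov} leads to cost
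bounds that are explicit in $d$ \cite{EV}. Those bounds grow at least
exponentially with $d$.

\smallskip\noindent
\textit{(B) Frequency functions.}
Our starting point is the monotonicity formula of Poon \cite{Poon}. It
was used for doubling estimates in \cite{EFV}, for observability by an
iteration in time in \cite{PW}, and for periodic solutions in
self-similar variables in \cite{CK}. We use these ideas throughout. The
new element is the way in which the formula is averaged over its base
point, which removes the dimension from the constants.

\smallskip\noindent
\textit{(C) Measurable control regions.}
Observability from sets of positive measure was obtained through
analyticity in \cite{AEWZ}. It was extended to rough time-independent
coefficients in \cite{BM,LBM}, using the propagation of smallness of
Logunov and Malinnikova \cite{LM}. Bounded space--time potentials were
recently treated by Zhu \cite{Zhu} in one dimension and by Wang and Zhang
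\cite{WZ}. For measurable regions, our contribution is therefore the
dependence on $d$, and not controllability in a fixed dimension.

\smallskip\noindent
\textit{(D) Critical times and counterexamples.}
A minimal time for uniform controllability is familiar from vanishing
viscosity limits \cite{CG}. In our problem, the central limit theorem
points to the harmonic oscillator as a model. Its heat flow is not null
controllable from a half-line \cite{DM}, and a factor of the form
$e^{Ck\log k}$ appears in its spectral inequality at energy $k$
\cite{BJP}. The idea of using a bounded potential to pass from one mode
to another appears in the work of Meshkov \cite{Mesh}, and was applied to
observability in \cite{DZZ}.

\smallskip
We know of no earlier dimension-free bound for exact controls from a
general class of regions in the presence of a nonlinearity or a
time-dependent potential.

\subsection{The high-dimensional control setting and the main results}

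Let $\Omega=\T^d=(\R/2\pi\mathbb Z)^d$, with its Euclidean distance and
its uniform probability measure $\mu$. We consider
\begin{equation}\label{eq:heat}
\partial_t u-\Delta u+v(t,x,u)=f\one_\omega
\quad\text{in }(0,T)\times\Omega,\qquad u(0)=u_0,
\end{equation}
where $v$ is $M$-Lipschitz in $u$. For $0<r\le1$, let $\omega^r$ be the
set of points $x$ whose open ball $B(x,r)$ lies in $\omega$. Fix
$\gamma\in(0,1)$. We prove the following statements, in which no constant
depends on $d$.

\begin{enumerate}[label=(\arabic*),leftmargin=2.2em]
\item If $\mu(\omega^r)\ge\gamma$ and $T\ge C\log^2(2d/r)$, then
\eqref{eq:heat} is exactly controllable to trajectories at cost $K$. Both
$C$ and $K$ depend only on $M$ and $\gamma$ (Theorem~\ref{thm:main}).

\item For the same regions with $r$ fixed, and for every $T$ above a
constant, controls of cost $K$ reduce the distance to the trajectory by
the factor $\exp(-e^{c\sqrt T})$ in every dimension
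(Theorem~\ref{thm:main}).

\item For every $M>0$ and fixed $r$, the order $\log^2d$ in (1) and the
order $\sqrt T$ in (2) are optimal in the worst case over $\omega$ and
$v$. The examples have $v=V(t,x)u$ (Theorem~\ref{thm:lower}).

\item For $v=0$ and fixed $r$, the optimal order of the time in (1) is
$\log d$ (Theorem~\ref{thm:free}). Thus an arbitrarily small Lipschitz
constant changes the order of the critical time.

\item If $\omega$ is only measurable, with $\mu(\omega)\ge\gamma$, the
cost of exact control is at most $\exp(C(1+d^3/T))$ for every $T>0$. It
is bounded independently of $d$ for $T\ge Cd$ (Theorem~\ref{thm:meas}).
\end{enumerate}

These results concern the existence and the size of controls. They do not
bound the complexity of computing them. The constants are not optimized,
and the lower bounds are asymptotic in $d$.

\subsection{Structural features of the proof}

Let $w$ be a solution of the adjoint equation whose norm decreases by the
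factor $e^{-\Lambda}$ in one unit of time, with $\Lambda$ large.

\smallskip\noindent
\textit{(i) Typical base points.}
Pointwise heat kernel bounds give a frequency $O(\Lambda+d)$ at every
point. Reverse hypercontractivity improves this to $O(\Lambda)$ at most
points. It follows that the part of $w$ seen on $\omega$ has relative size
at least $e^{-C\Lambda\log(\Lambda/r)}$.

\smallskip\noindent
\textit{(ii) A logarithmic integral estimate.}
The monotonicity formula also controls the gradient, in the base point,
of the logarithm of a Gaussian average of $w^2$. This bounds the
space--time integral of $\bigl|\log|w|\bigr|$ by
$C\Lambda\min\{\Lambda,d\}$. That bound handles measurable regions, and it
makes the cost in (1) independent of $r$.

\smallskip\noindent
\textit{(iii) Backward growth.}
Let $y(t)$ be the logarithm of the ratio between $\|w(t)\|_2$ and the
total observation. By (i), a large value of $y$ must grow backward in time
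at a rate of order $y/\log y$. It reaches the level $d$ in a time of order
$\log^2d$. Above that level, shorter time windows force it to blow up.

\smallskip\noindent
\textit{(iv) A cascade of hidden modes.}
In high dimension, an eigenfunction with eigenvalue $k$ can be smaller
than $k^{-k/4}$ on almost the whole torus. We multiply about $\log d$ such
functions of disjoint groups of variables. A small potential then turns the
factors into constants, one at a time, at intervals of order $\log d$.

\smallskip
Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:theory}
proves the upper bounds. Section~\ref{sec:lower} contains the lower bound.
Section~\ref{sec:comparison} compares the results with the case $v=0$ and
with the error estimate of \cite{KPT}.

\section{Control problems, costs and observability}\label{sec:setting}

\subsection{Internal control problems in high dimensions}

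We write $Q_T=(0,T)\times\Omega$ and $q_T=(0,T)\times\omega$. Spatial
integrals are taken with respect to $\mu$, and
$\|g\|_p=(\int|g|^p\,d\mu)^{1/p}$ for every $p\ne0$. Time integrals are
not normalized. Solutions are real-valued weak solutions in
$C([0,T];L^2(\Omega))$. Given $M\ge0$, $\gamma\in(0,1)$ and $r\in(0,1]$,
we use the following assumptions.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The function $v$ is measurable in $(t,x)$, satisfies
$v(\cdot,\cdot,0)\in L^2(Q_T)$, and
$|v(t,x,a)-v(t,x,b)|\le M|a-b|$ for all $a,b\in\R$.
\item\label{A2} The set $\omega$ is measurable and $\mu(\omega)\ge\gamma$.
\item\label{A3} The set $\omega$ is measurable and $\mu(\omega^r)\ge\gamma$.
\end{enumerate}
Clearly \ref{A3} implies \ref{A2}. Unless stated otherwise, $C$, $C_i$
and $c_i$ denote positive constants depending only on $M$ and $\gamma$.

We say that \eqref{eq:heat} is \emph{$(K,\varepsilon)$-controllable} in
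time $T$ if the following holds. For every solution $\bar u$ with a control
$\bar f\in L^2(q_T)$, and every $u_0\in L^2(\Omega)$, there is a control
$f$ such that the solution starting from $u_0$ satisfies
\[
\|f-\bar f\|_{L^2(q_T)}\le K\|u_0-\bar u(0)\|_2,\qquad
\|u(T)-\bar u(T)\|_2\le\varepsilon\|u_0-\bar u(0)\|_2 .
\]
The case $\varepsilon=0$ is exact controllability to trajectories at cost
$K$. It includes null controllability when $v(t,x,0)=0$.

\begin{Remark}\label{rmk:convex}
Let $\omega$ be a union of $n$ convex subsets of $(0,2\pi)^d$ with
$\mu(\omega)\ge2\gamma$. The perimeter of a convex subset is at most that
of the cube. Applying this to inner parallel bodies, the coarea formula
gives $\mu(\omega\setminus\omega^r)\le ndr$. Hence \ref{A3} holds with
$r=\gamma/(nd)$. If $n$ is polynomial in $d$, then $\log^2(2d/r)$ still has
order $\log^2d$.
\end{Remark}

\subsection{The heat semigroup}

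Let $P_s=e^{s\Delta}$ and let $\nu$ be the standard Gaussian measure on
$\R^d$. Viewing $g$ as a periodic function, we have
$P_sg(x)=\int g(x+\sqrt{2s}\,z)\,d\nu(z)$. We need four classical facts.

\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} For $0<s\le1$, the kernel of $P_s$ with respect to $\mu$
lies between $e^{-3d/s}$ and $e^{3d/s}$. Indeed, for $d=1$ it lies between
$e^{-\pi^2/(4s)}$ and $\sum_{k\in\mathbb Z}e^{-k^2s}\le1+2/s$.

\item\label{P2} The semigroup is hypercontractive and reverse
hypercontractive:
\begin{align*}
\|P_sg\|_q&\le\|g\|_p&&\text{if }1<p\le q\le1+e^{2s}(p-1),\\
\|P_sg\|_{-\theta}&\ge\|g\|_\theta&&\text{if }g\ge0\text{ and }0<\theta\le\tanh s .
\end{align*}
Both follow from the logarithmic Sobolev inequality
$\operatorname{Ent}_\mu(g^2)\le2\|\nabla g\|_2^2$, which holds on the circle
\cite{Wei} and tensorizes; see \cite[Section 5.2]{BGL}.

\item\label{P3} If $\operatorname{dist}(E,E')\ge r$, then
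$\|P_s\one_E\|_{L^2(E')}\le e^{-r^2/(4s)}$. This is the Davies--Gaffney
estimate \cite{Dav}.

\item\label{P4} If $g\ge0$ is integrable and nonzero, then
$-\Delta\log P_sg\le d/(2s)$. This is the flat Li--Yau inequality
\cite{LY}. It holds because $\log P_sg(x)+|x|^2/(4s)$ is the logarithm of
the Laplace transform of a positive measure, and so is convex on $\R^d$.
\end{enumerate}

\subsection{From observation to control}

Consider the linear equation
\begin{equation}\label{eq:adj}
\partial_tw-\Delta w+Vw=0,\qquad \|V\|_{L^\infty}\le M .
\end{equation}
By the comparison principle, its solutions satisfy, for $t'\le t$,
\begin{equation}\label{eq:comp}
|w(t)|\le e^{M(t-t')}P_{t-t'}|w(t')|,\qquad
\|w(t)\|_2\le e^{M(t-t')}\|w(t')\|_2 .
\end{equation}
The next lemma is the usual duality and fixed point argument; compare
\cite{FPZ}. We include the proof to show that it loses no constant.

\begin{Lemma}\label{lem:dual}
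Let $K>0$ and $\varepsilon\ge0$. Suppose that, for every potential bounded
by $M$, all solutions of \eqref{eq:adj} on $[0,T]$ satisfy
\begin{equation}\label{eq:obs}
\|w(T)\|_2\le K\|w\|_{L^2(q_T)}+\varepsilon\|w(0)\|_2 .
\end{equation}
Then, under \ref{A1}, equation \eqref{eq:heat} is
$(K,\varepsilon)$-controllable in time $T$.
\end{Lemma}

\begin{proof}
Put $b=\|u_0-\bar u(0)\|_2$. First fix $V$ with $|V|\le M$, and let $z_g$
solve
\[
\partial_tz-\Delta z+Vz=g\one_\omega,\qquad z(0)=u_0-\bar u(0).
\]
The set
$\mathcal C=\{z_g(T)+\zeta:\|g\|_{L^2(q_T)}\le Kb,\ \|\zeta\|_2\le\varepsilon b\}$
is convex and weakly compact. Given $p\in L^2(\Omega)$, let $w$ solve
\eqref{eq:adj} with potential $V(T-t,x)$ and $w(0)=p$. Then
\begin{equation}\label{eq:pairing}
\int z_g(T)\,p\,d\mu=\int z_g(0)\,w(T)\,d\mu
+\int_0^T\!\!\int_\omega g(t)\,w(T-t)\,d\mu\,dt .
\end{equation}
By \eqref{eq:obs}, the minimum over $\mathcal C$ of the scalar product with
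$p$ is nonpositive. No hyperplane strictly separates $\mathcal C$ from $0$,
so $0\in\mathcal C$. Thus some $g$ satisfies
\begin{equation}\label{eq:adm}
\|g\|_{L^2(q_T)}\le Kb,\qquad\|z_g(T)\|_2\le\varepsilon b .
\end{equation}

Now let $h(\xi)=v(t,x,\bar u+\xi)-v(t,x,\bar u)$. For $\eta>0$ and
$\xi\in L^2(Q_T)$, set $V_\eta[\xi]=\xi h(\xi)/(\xi^2+\eta^2)$, which is
bounded by $M$. Let $\Gamma(\xi)$ be the set of the states $z_g$ for this
potential that satisfy \eqref{eq:adm}. It is nonempty and convex. All these
sets lie in one ball of $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$, which is compact
in $L^2(Q_T)$ and independent of $\eta$. The graph of $\Gamma$ is closed, by
dominated convergence for the potentials and weak compactness for the
controls and terminal states. The Kakutani--Fan--Glicksberg theorem gives
$z_\eta\in\Gamma(z_\eta)$.

We have $|V_\eta[z_\eta]z_\eta-h(z_\eta)|\le M\eta/2$. The same compactness,
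as $\eta\to0$, gives a solution of
$\partial_tz-\Delta z+h(z)=g\one_\omega$ with $z(0)=u_0-\bar u(0)$ that
satisfies \eqref{eq:adm}. We take $u=\bar u+z$ and $f=\bar f+g$.
\end{proof}

\subsection{An illustrative example: a hidden eigenfunction}

The following eigenfunctions imitate $\operatorname{Re}Z^k$ for a complex
Gaussian variable $Z$. They are the building blocks of our lower bounds.

\begin{Lemma}\label{lem:hidden}
For every sufficiently large integer $k$, there are a real function $\psi_k$
on $\T^{2k^4}$ and an open set $G_k\subset\T^{2k^4}$ such that
\[
-\Delta\psi_k=k\psi_k,\qquad\|\psi_k\|_2=1,\qquad\|\psi_k\|_1\ge3^{-k},
\qquad\sup_{G_k}|\psi_k|\le k^{-k/4},
\]
and the points whose unit ball lies in $G_k$ have measure at least
$1-4k^{-1/4}$.
\end{Lemma}

\begin{proof}
Let $n=k^4$, $R=k^{1/8}$, and $\zeta_j=\cos x_{2j-1}+\mathrm i\cos x_{2j}$
for $1\le j\le n$. These variables are independent under $\mu$, and
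\[
\int\zeta_j\,d\mu=\int\zeta_j^2\,d\mu=0,\qquad\int|\zeta_j|^2d\mu=1,\qquad
|\zeta_j|\le\sqrt2,\qquad-\Delta\zeta_j=\zeta_j .
\]
Let $e_k$ be the coefficient of $\xi^k$ in $\prod_j(1+\xi\zeta_j)$. Then
$-\Delta e_k=ke_k$, $\int|e_k|^2d\mu=\binom nk$ and $\int e_k^2\,d\mu=0$.
Hence $\psi_k=\sqrt2\binom nk^{-1/2}\operatorname{Re}e_k$ is a normalized
eigenfunction. By \ref{P2}, $\|\psi_k\|_4\le3^{k/2}$. H\"older's inequality
$\|\psi_k\|_2^3\le\|\psi_k\|_1\|\psi_k\|_4^2$ gives the $L^1$ bound.

Put $p_m=n^{-1/2}\sum_j\zeta_j^m$ and $G_k=\{|p_1|<R,\ |p_2|<R\}$. The
functions $p_1,p_2$ are $3$-Lipschitz, and
$\|p_1\|_2^2+\|p_2\|_2^2\le3$. By Chebyshev's inequality, the points whose
unit ball is not contained in $G_k$ have measure at most
$3(R-3)^{-2}\le4k^{-1/4}$.

For $x\in G_k$ and $|\xi|=k/(R\sqrt n)=1/(Rk)$, Taylor's formula for the
logarithm gives
\[
\sum_j\log|1+\xi\zeta_j|
\le\sqrt n\,\bigl(|\xi||p_1|+|\xi|^2|p_2|\bigr)+3n|\xi|^3
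\le k+\frac1R+\frac{3k}{R^3}\le2k .
\]
Cauchy's estimate yields $|e_k|\le(e^2R\sqrt n/k)^k$ on $G_k$. Since
$\binom nk\ge(n/k)^k$, we obtain
$|\psi_k|\le\sqrt2\,(e^2k^{-3/8})^k\le k^{-k/4}$ there.
\end{proof}

\section{Theoretical cost estimates}\label{sec:theory}

\subsection{Unique continuation on one time window}

\begin{Theorem}\label{thm:window}
Let $0<\tau\le1$, and let $w$ solve \eqref{eq:adj} on $[0,\tau]$ with
$\|w(\tau)\|_2=1$. Put
\[
\Lambda=\max\{0,\log\|w(0)\|_2\},\qquad
A=\begin{cases}\Lambda+1,&\tau=1,\\ \Lambda+d/\tau,&\tau<1.\end{cases}
\]
Then
\begin{equation}\label{eq:jensen}
\frac1\tau\int_{\tau/2}^{3\tau/4}\!\!\int_\Omega\bigl|\log|w|\bigr|\,d\mu\,dt
\le CA\min\{A,d\}.
\end{equation}
Moreover,
\begin{align}
\|w\|_{L^2(q_\tau)}&\ge\exp\bigl(-CA\min\{A,d\}\bigr)
&&\text{under \ref{A2}},\label{eq:winmeas}\\
\|w\|_{L^2(q_\tau)}&\ge\exp\bigl(-CA\log(2A/r)\bigr)
&&\text{under \ref{A3}}.\label{eq:winint}
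\end{align}
\end{Theorem}

\begin{Remark}
For $\tau=1$, the exponents $CA^2$ and $CA\log(2A/r)$ do not involve $d$.
The solutions $e^{k(1-t)}\psi_k$ show that the order $A\log A$ in
\eqref{eq:winint} cannot be lowered uniformly in $d$.
\end{Remark}

\begin{proof}
We have $A\ge1/\tau\ge1$. By \eqref{eq:comp},
\begin{equation}\label{eq:norms}
e^{-M}\le\|w(t)\|_2\le e^{M+\Lambda},\qquad0\le t\le\tau .
\end{equation}
Set $s_0=2^{-11}\tau$. For $0<s<t\le\tau$ and $x\in\Omega$, define
\[
H(t,x,s)=P_s\bigl(w(t-s)^2\bigr)(x)>0,\qquad\Phi=\log H .
\]
These functions are jointly continuous, and smooth in $x$.

\medskip\noindent
\textit{Step 1: The frequency function.}
Fix $(t,x)$ and let $U(s,z)=w(t-s,x+\sqrt{2s}\,z)$. In this step,
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, so that
$H=\|U\|^2$. Let $\mathcal L=-\Delta_z+z\cdot\nabla_z$ be the
Ornstein--Uhlenbeck operator, which is self-adjoint on $L^2(\nu)$. Equation
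\eqref{eq:adj} becomes
\[
s\partial_sU=\tfrac12\mathcal LU+sVU .
\]
Define
\[
N=\frac{\langle\mathcal LU,U\rangle}{H}=\frac{\|\nabla_zU\|^2}{H},\qquad
\Theta=\frac{\|(\mathcal L-N)U\|^2}{H},\qquad F=1+N+M^2s^2 .
\]
Away from the initial time, $w$ belongs to $H^1_tL^2_x\cap L^2_tH^2_x$.
Hence, locally in $s$, the function $U$ belongs to
$H^1_sL^2(\nu)\cap L^2_s\operatorname{Dom}(\mathcal L)$, and $H$ and $N$ are
absolutely continuous. Differentiating $H$ gives
\begin{equation}\label{eq:dPhi}
|s\partial_s\Phi-N|\le2Ms .
\end{equation}
Since $(\mathcal L-N)U$ is orthogonal to $U$, we also have
\[
s\partial_sN=\frac{2\langle(\mathcal L-N)U,s\partial_sU\rangle}{H}
\ge\Theta-2Ms\sqrt\Theta\ge\tfrac12\Theta-2M^2s^2 .
\]
This is Poon's monotonicity formula \cite{Poon}, in the form
\begin{equation}\label{eq:mono}
s\partial_sF\ge\tfrac12\Theta\ge0 .
\end{equation}

We next differentiate in the base point. For a unit vector $e$, write
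$\partial_e=e\cdot\nabla_z$. Then
$e\cdot\nabla_xH=\sqrt{2/s}\,\langle U,\partial_eU\rangle$ and
$\|\partial_eU\|^2\le NH$. The adjoint $\partial_e^*=e\cdot z-\partial_e$
satisfies $\|\partial_e^*U\|^2=\|\partial_eU\|^2+H$. The commutation relation
$\partial_e\mathcal L-\mathcal L\partial_e=\partial_e$ gives
\[
\langle U,\partial_eU\rangle
=\bigl\langle(\partial_e^*-\partial_e)U,(\mathcal L-N)U\bigr\rangle ,
\]
first for polynomials and then on $\operatorname{Dom}(\mathcal L)$ by
density. Thus $|\langle U,\partial_eU\rangle|$ is bounded both by $H\sqrt N$
and by $2H\sqrt{F\Theta}$. Together with \eqref{eq:mono}, this yields, for
almost every $s$,
\begin{equation}\label{eq:grad}
|\nabla_x\Phi|^2\le\frac{2F}{s},\qquad
|\nabla_x\Phi|^2\le\frac{8F\Theta}{s}\le8\,\partial_s(F^2).
\end{equation}

\medskip\noindent
\textit{Step 2: Bounds at the largest scales.}
We claim that, for $t'\in[\tau/4,\tau]$ and $s\in[s_0,\tau/4]$,
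\begin{equation}\label{eq:top}
\|w(t')\|_{5/2}\le e^{CA},\qquad
\bigl\|\log P_s\bigl(w(t')^2\bigr)\bigr\|_2\le CA .
\end{equation}
If $\tau<1$, both bounds hold even in the supremum norm, by \ref{P1},
\eqref{eq:comp} and \eqref{eq:norms}.

Let $\tau=1$. The first bound follows from \eqref{eq:comp} and \ref{P2},
because $5/2<1+e^{1/2}$. Put $\theta=\tanh s_0$, which is now an absolute
constant, and $g=w(t')^2$. H\"older's inequality gives
\[
\|w(t')\|_2\le\|w(t')\|_{2\theta}^{\beta}\,\|w(t')\|_{5/2}^{1-\beta}
\]
for an absolute $\beta\in(0,1)$. By \eqref{eq:norms},
$\|g\|_\theta\ge e^{-CA}$. Reverse hypercontractivity then gives
$\int(P_sg)^{-\theta}d\mu\le e^{CA}$. Also
$\int(P_sg)^{\theta}d\mu\le\|g\|_1^\theta\le e^{CA}$. Therefore
\[
\mu\{|\log P_sg|>\xi\}\le2e^{CA-\theta\xi},\qquad\xi>0,
\]
which proves \eqref{eq:top}.

For $t\in[\tau/2,\tau]$, put $\bar F(t,x)=F(t,x,\tau/8)$, and note that
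$\tau/8=256s_0$. By \eqref{eq:dPhi} and \eqref{eq:mono},
\[
\bar F(t,x)\log2\le\Phi(t,x,\tau/4)-\Phi(t,x,\tau/8)+C .
\]
Hence
\begin{equation}\label{eq:Fbar}
\|\bar F(t,\cdot)\|_2\le CA,\qquad
F(t,x,s)\le\bar F(t,x)\quad\text{for }0<s\le256s_0 .
\end{equation}

\medskip\noindent
\textit{Step 3: The gradient over all small scales.}
Fix $t\in[\tau/2,\tau]$. Write $\Phi(s)=\Phi(t,\cdot,s)$,
$F(s)=F(t,\cdot,s)$ and $\mathcal E(s)=\|\nabla_x\Phi(s)\|_2^2$. We prove
that
\begin{equation}\label{eq:energy}
\int_0^{s_0}\mathcal E(s)\,ds\le CA\min\{A,d\}.
\end{equation}
The second inequality in \eqref{eq:grad} bounds the integral by
$8\|\bar F\|_2^2\le CA^2$.

To obtain the bound $CAd$, consider, for $s\le s_0$, the second difference
\[
g_s=\Phi(s)-2\Phi(16s)+\Phi(256s)+C_1s .
\]
By \eqref{eq:dPhi}, $|s\partial_s\Phi-(F-1)|\le Cs$. Since $F$ is
nondecreasing, we can choose $C_1$ so that
\[
0\le g_s\le\int_s^{16s}\bigl(F(16\sigma)-F(\sigma)\bigr)\frac{d\sigma}\sigma
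+2C_1s .
\]
The integral of $F(16\sigma)-F(\sigma)$ over $(0,16s_0)$ against
$d\sigma/\sigma$ telescopes, and is at most $\bar F\log16$. By Fubini's
theorem,
\begin{equation}\label{eq:second}
\int_0^{s_0}g_s\,\frac{ds}s\le C\bar F\quad\text{pointwise on }\Omega .
\end{equation}
Because $g_s\ge0$, integration by parts and \ref{P4} give
\[
\int\nabla g_s\cdot\nabla\Phi(s)\,d\mu=-\int g_s\,\Delta\Phi(s)\,d\mu
\le\frac d{2s}\int g_s\,d\mu .
\]
By Young's inequality, the left side is at least
$\frac12\mathcal E(s)-4\mathcal E(16s)-\mathcal E(256s)$. Let
$I_\eta=\int_\eta^{s_0}\mathcal E(s)\,ds$, which is finite for $\eta>0$.
Integrating over $(\eta,s_0)$ and using \eqref{eq:second} and
\eqref{eq:Fbar}, we find
\[
\frac12I_\eta\le\Bigl(\frac14+\frac1{256}\Bigr)
\Bigl(I_\eta+\int_{s_0}^{256s_0}\mathcal E(s)\,ds\Bigr)+CAd .
\]
The last integral is at most $CA$, by the first inequality in
\eqref{eq:grad}. Hence $I_\eta\le CAd$ for all $\eta$, and
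\eqref{eq:energy} follows.

\medskip\noindent
\textit{Step 4: Proof of \eqref{eq:jensen} and \eqref{eq:winmeas}.}
Let $t'\in[\tau/2,3\tau/4]$ and $g=w(t')^2$. For $0<s\le s_0$,
\[
\frac d{ds}\int\log P_sg\,d\mu=\int|\nabla\log P_sg|^2d\mu
=\|\nabla_x\Phi(t'+s,\cdot,s)\|_2^2 .
\]
Apply Fatou's lemma to $P_sg-\log P_sg\ge0$, along a sequence $s\to0$ for
which $P_sg\to g$ almost everywhere. Since $P_s$ preserves the integral, we
get $\int\log g\,d\mu\ge\lim_{s\to0}\int\log P_sg\,d\mu$. With
\eqref{eq:top}, this gives
\[
\int\log w(t')^2\,d\mu\ge-CA-\int_0^{s_0}\|\nabla_x\Phi(t'+s,\cdot,s)\|_2^2\,ds .
\]
We integrate in $t'$, substitute $t=t'+s\in[\tau/2,\tau]$, and use
\eqref{eq:energy}. The result is
\[
\frac1\tau\int_{\tau/2}^{3\tau/4}\!\!\int\log w^2\,d\mu\,dt\ge-CA\min\{A,d\}.
\]
At each time, the positive part of $\log w^2$ has integral at most
$\log(1+\|w\|_2^2)\le CA$. This proves \eqref{eq:jensen}.

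Under \ref{A2}, Jensen's inequality on $(\tau/2,3\tau/4)\times\omega$ now
gives
\[
\|w\|_{L^2(q_\tau)}^2\ge\frac{\gamma\tau}4\exp\bigl(-CA\min\{A,d\}\bigr).
\]
Since $\log(1/\tau)\le A$, we obtain \eqref{eq:winmeas}.

\medskip\noindent
\textit{Step 5: Proof of \eqref{eq:winint}.}
By \eqref{eq:top}, \eqref{eq:Fbar} and Markov's inequality, there is
$B\le CA$ such that
\[
E=\{x\in\omega^r:\ \bar F(\tau,x)+|\Phi(\tau,x,s_0)|\le B\}
\]
has measure at least $\gamma/2$. For $x\in E$ and $s\le s_0$, integrating
\eqref{eq:dPhi} from $s$ to $s_0$ gives $H(\tau,x,s)\ge e^{-B-2M}s^B$. As
$s_0<1/e$, it follows that
\[
\int_EH(\tau,x,s)\,d\mu\ge s^{C_2A}.
\]
On the other hand, $0\le P_s\one_E\le1$, and $E$ is at distance at least $r$
from $\Omega\setminus\omega$. By \ref{P3},
$\|P_s\one_E\|_{L^5(\Omega\setminus\omega)}\le e^{-r^2/(10s)}$. H\"older's
inequality and \eqref{eq:top} give, after increasing $C_2$,
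\[
\int_EH(\tau,x,s)\,d\mu=\int w(\tau-s)^2P_s\one_E\,d\mu
\le\|w(\tau-s)\|_{L^2(\omega)}^2+e^{C_2A-r^2/(10s)} .
\]
Let $s_1=(r^2/(C_3A))^2$ with $C_3$ large. Then $2s_1\le s_0$, because
$A\ge1/\tau$. Since $1+\log(1/s)\le2s^{-1/2}$, we also have
$e^{C_2A-r^2/(10s)}\le\frac12s^{C_2A}$ for $s\le2s_1$. Integrating over
$s\in(s_1,2s_1)$ yields $\|w\|_{L^2(q_\tau)}^2\ge\frac12s_1^{C_2A+1}$, which
implies \eqref{eq:winint}.
\end{proof}

\subsection{Dimension-free controllability}

We now state the main result.

\begin{Theorem}\label{thm:main}
Let $d\ge1$, and assume \ref{A1} and \ref{A3}. There are constants $K$ and
$C$, depending only on $M$ and $\gamma$, and positive constants $c_r$ and
$T_r$, depending only on $M$, $\gamma$ and $r$, with the following
properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $T\ge C\log^2(2d/r)$, then \eqref{eq:heat} is $(K,0)$-controllable
in time $T$.
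\item If $T\ge T_r$, then \eqref{eq:heat} is
$\bigl(K,\exp(-e^{c_r\sqrt T})\bigr)$-controllable in time $T$.
\end{enumerate}
\end{Theorem}

For regions that need not have interior points, we have the following
counterpart.

\begin{Theorem}\label{thm:meas}
Let $d\ge1$, and assume \ref{A1} and \ref{A2}. There are constants $K$ and
$C$, depending only on $M$ and $\gamma$, such that \eqref{eq:heat} is
$(e^{C(1+d^3/T)},0)$-controllable in every time $T>0$, and
$(K,0)$-controllable in every time $T\ge Cd$.
\end{Theorem}

By Lemma~\ref{lem:dual}, it suffices to prove \eqref{eq:obs} with these
constants. We first invert the estimates of Theorem~\ref{thm:window}. For
$y\ge4$, put
\[
a(y)=\begin{cases}
c_0\max\{\sqrt y,\ y/\log(2y/r)\}&\text{for Theorem~\ref{thm:main}},\\
c_0\max\{\sqrt y,\ y/d\}&\text{for Theorem~\ref{thm:meas}}.
\end{cases}
\]
If $c_0\in(0,1]$ is small enough, then in the setting of
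Theorem~\ref{thm:window},
\begin{equation}\label{eq:invert}
\|w\|_{L^2(q_\tau)}\le e^{-y}\quad\Longrightarrow\quad A\ge a(y).
\end{equation}
Indeed, this is clear if $A\ge y$. Otherwise it follows from
\eqref{eq:winmeas}, and from \eqref{eq:winint} with
$\log(2A/r)\le\log(2y/r)$.

Let $Y_0=4/c_0^2$. On $[Y_0,\infty)$ the function $a$ is nondecreasing and
satisfies $2\le a(y)\le y$. Define
\[
D(y)=\frac{3y}{a(y)}\min\Bigl\{1,\frac{2d}{a(y)}\Bigr\}.
\]

\begin{Lemma}\label{lem:iter}
Let $Y\ge Y_0$, $n\ge1$ and $T\ge\sum_{j=0}^{n-1}D(2^jY)$. Then
\eqref{eq:obs} holds with $K=e^Y$ and
$\varepsilon=\exp\bigl(MT-(2^n-1)Y\bigr)$. If
$T\ge\sum_{j\ge0}D(2^jY)$, it holds with $K=e^Y$ and $\varepsilon=0$.
\end{Lemma}

\begin{proof}
We may assume that $\|w(T)\|_2>e^Y\|w\|_{L^2(q_T)}$. By \eqref{eq:comp},
$w(t)\ne0$ on $[0,T]$. Put
\[
y(t)=Y+\log\frac{\|w(t)\|_2}{\|w(T)\|_2},
\]
so that $y(T)=Y$ and $\|w\|_{L^2(q_T)}\le e^{-y(t)}\|w(t)\|_2$ for every $t$.

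Starting from $t_0=T$, define
\[
\tau_i=\min\Bigl\{1,\frac{2d}{a(y(t_i))}\Bigr\},\qquad t_{i+1}=t_i-\tau_i .
\]
Suppose that $y(t_i)\ge Y$ and $t_{i+1}\ge0$. We apply \eqref{eq:invert} to
$w(t_{i+1}+\cdot)/\|w(t_i)\|_2$ on $[0,\tau_i]$. The difference $A-\Lambda$
equals $1$ or $d/\tau_i$, and in either case it is at most $a(y(t_i))/2$.
Hence
\begin{equation}\label{eq:step}
y(t_{i+1})\ge y(t_i)+\tfrac12a(y(t_i)).
\end{equation}

By \eqref{eq:step}, at most $1+2^{j+1}Y/a(2^jY)\le3\cdot2^jY/a(2^jY)$ of the
values $y(t_i)$ lie in $[2^jY,2^{j+1}Y)$. The corresponding lengths $\tau_i$
add up to at most $D(2^jY)$. Thus the steps that start from levels below
$2^nY$ have total length at most $T$, and the sequence cannot leave $[0,T]$
before it reaches a time with $y(t_i)\ge2^nY$. By \eqref{eq:comp},
$y(0)\ge2^nY-MT$. This says that $\|w(T)\|_2\le\varepsilon\|w(0)\|_2$. The
last assertion follows by letting $n\to\infty$.
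\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\log(2d/r)$ and $K=e^{Y_0}$. Here
\[
D(y)\le C\min\Bigl\{\log(2y/r),\ \frac dy\log^2(2y/r)\Bigr\}.
\]
At most $CL$ of the levels $2^jY_0$ are at most $d$, and each of them
contributes at most $CL$. The remaining levels contribute at most
$C\sum_{l\ge0}2^{-l}(L+l+1)^2\le CL^2$. Hence
$\sum_{j\ge0}D(2^jY_0)\le CL^2$, and Lemma~\ref{lem:iter} gives (i).

For (ii), we have $\sum_{j<n}D(2^jY_0)\le C'n^2$, where $C'$ depends also on
$r$. We apply Lemma~\ref{lem:iter} with $n=\lfloor\sqrt{T/C'}\rfloor$. For
$c_r$ small and $T$ large, $(2^n-1)Y_0-MT\ge e^{c_r\sqrt T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meas}]
Now $D(y)\le C\min\{\sqrt y,\,d^3/y\}$. The second bound gives
$\sum_jD(2^jY)\le Cd^3/Y$. Lemma~\ref{lem:iter} with
$Y=\max\{Y_0,Cd^3/T\}$ proves the first assertion. Splitting the sum at the
level $d^2$ gives $\sum_jD(2^jY_0)\le Cd$, which proves the second.
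\end{proof}

\begin{Remark}\label{rmk:cube}
Theorems~\ref{thm:main} and~\ref{thm:meas} also hold on the cube
$(0,\pi)^d$, with normalized measure and homogeneous Dirichlet or Neumann
conditions. Reflect $w$ oddly or evenly in each variable, and reflect $V$ and
$\omega$ evenly. This transfers \eqref{eq:obs} with the same constants, and
the proof of Lemma~\ref{lem:dual} is unchanged.
\end{Remark}

\section{Optimality: High dimensional counterexamples}\label{sec:lower}

\begin{Theorem}\label{thm:lower}
For every $M>0$ there is $J_0$ with the following property. Let $J\ge J_0$ be
an integer and let $d\ge2^{9J}$. Then there are an open set
$\omega\subset\T^d$ with $\mu(\omega^1)\ge1-2^{-J/5}$, a real potential
$V(t,x)$ with $|V|\le M$, and a datum $u_0$ with $\|u_0\|_2=1$, such that for
every $0<T\le J^2/100$ the solution of
\[
\partial_tu-\Delta u+Vu=f\one_\omega,\qquad u(0)=u_0,
\]
satisfies
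\begin{equation}\label{eq:lower}
\|f\|_{L^2(q_T)}\le\exp(2^J)\quad\Longrightarrow\quad
\|u(T)\|_2\ge\exp(-5^J).
\end{equation}
In particular, for every sufficiently large $d$ there is such an example with
$\mu(\omega^1)\ge1-d^{-1/50}$ in which, for all $T\le10^{-4}\log^2d$, every
null control has norm greater than $\exp(d^{1/10})$.
\end{Theorem}

\begin{Remark}
The last assertion shows that the order $\log^2d$ in
Theorem~\ref{thm:main}(i) is optimal for all fixed $M>0$, $\gamma<1$ and
$r\le1$. The choice $J=\lceil10\sqrt T\rceil$ shows that, uniformly in $d$, no
bounded cost can give an accuracy better than $\exp(-e^{C\sqrt T})$. Thus
part (ii) is optimal up to the value of $c_r$.

The construction is even in every variable, so it also applies to the Neumann
problem on the cube. We claim no such lower bound for Dirichlet conditions,
where the free evolution already decays like $e^{-dt}$.
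\end{Remark}

\subsection{Set up: one group of variables}

We may assume that $M\le1$. The next lemma turns a hidden eigenfunction into
a solution of mean one.

\begin{Lemma}\label{lem:block}
For $k$ sufficiently large, depending on $M\in(0,1]$, there is a solution
$W_k$ of
\begin{equation}\label{eq:kick}
\partial_tW-\Delta W=M|W|\,\one_{(0,1)}(t)\quad\text{on }\R\times\T^{2k^4}
\end{equation}
such that $\|W_k(0)\|_2\ge1/4$, $\|W_k(t)\|_2\ge1$ for $t\ge1$, and
\begin{align}
\|W_k(t)\|_2\le e^{k(2+|t|)},\qquad
\|W_k(t)\|_{L^2(G_k)}&\le k^{-k/4}e^{k(2+|t|)}&&\text{for }t\le0,
\label{eq:before}\\
\|W_k(t)\|_2&\le2\exp\bigl(110\,ke^{-2t}\bigr)&&\text{for }t\ge0.
\label{eq:after}
\end{align}
\end{Lemma}

\begin{proof}
Let $W$ be the solution of \eqref{eq:kick} that equals $e^{-kt}\psi_k$ for
$t\le0$. Write $W=e^{-kt}\psi_k+\rho$. By Duhamel's formula, $\rho\ge0$ and
$\|\rho(t)\|_1$ is nondecreasing. The energy estimate gives
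$\|W(t)\|_2\le e$ for $t\ge0$, and so $\|\rho(t)\|_2\le4$.

Let $m=\|\rho(1)\|_1\le4$. Integrating the equation and using
Lemma~\ref{lem:hidden}, we get
\[
m=M\int_0^1\|W(t)\|_1\,dt\ge M\Bigl(\frac{3^{-k}}{2k}-m\Bigr).
\]
Hence $m\ge M3^{-k}/(4k)\ge4e^{-2k}$ for large $k$. Set $W_k=W/m$, which also
solves \eqref{eq:kick}. Then $\|W_k(0)\|_2\ge1/4$, and $W_k(t)$ has mean one
for $t\ge1$. The bounds \eqref{eq:before} follow from
Lemma~\ref{lem:hidden}.

For $0\le t\le2$ we have $\|W_k(t)\|_2\le e^{2k}$. This gives
\eqref{eq:after} on that interval, because $2e^4<110$. For $t\ge2$, write
\[
W_k(t)=m^{-1}e^{-kt}\psi_k+P_{t-1}g,\qquad g=\rho(1)/m .
\]
The first term has norm at most $1$. We have $\|g\|_1=1$ and
$\|g\|_2\le e^{2k}$. With $p=1+e^{-2(t-1)}$, property \ref{P2} and
interpolation give
\[
\|P_{t-1}g\|_2\le\|g\|_p\le\|g\|_2^{2(1-1/p)}
\le\exp\bigl(4ke^{-2(t-1)}\bigr).
\]
This proves \eqref{eq:after}.
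\end{proof}

\subsection{The cascade}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $0\le j\le J$, put
\[
k_j=2^{2J-j},\qquad h=J/100,\qquad t_j=(j+1)h .
\]
We take $J_0$ large, so that in particular $h\ge1$. Since
$\sum_j2k_j^4\le2^{8J+2}\le d$, we can choose disjoint groups $x^{(j)}$ of
$2k_j^4$ coordinates. Define
\[
\omega=\{x:\ x^{(j)}\in G_{k_j}\text{ for all }j\},\qquad
w(t,x)=\prod_{j=0}^JW_{k_j}\bigl(t-t_j,x^{(j)}\bigr),\quad0\le t\le t_J .
\]
By Lemma~\ref{lem:hidden},
$\mu(\omega^1)\ge1-4\sum_jk_j^{-1/4}\ge1-2^{-J/5}$. The function $w$ solves
\eqref{eq:adj} with the potential
\[
\widetilde V(t,x)=-M\sum_{j=0}^J\one_{(t_j,t_j+1)}(t)\,
\operatorname{sign}W_{k_j}\bigl(t-t_j,x^{(j)}\bigr).
\]
The time intervals are disjoint, so $|\widetilde V|\le M$. The norms of
$w(t)$ on $\Omega$ and on $\omega$ factor over the groups. In particular,
$\|w(t_J)\|_2\ge1/4$.

Let $0\le i\le J$ and $ih\le t\le(i+1)h$. For $j\ge i$ we have
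$0\le t_j-t\le(j-i+1)h$. By \eqref{eq:before}, these factors contribute to
$\log\|w(t)\|_2$ at most
\[
\sum_{j\ge i}k_j\bigl(2+(j-i+1)h\bigr)\le(4+4h)k_i .
\]
On $\omega$, the factor $j=i$ lowers this bound by
$\frac14k_i\log k_i\ge Jk_i/6$. For $j<i$ we have $t-t_j\ge(i-1-j)h$. By
\eqref{eq:after}, these factors contribute at most
\[
J\log2+220\,k_i\sum_{l\ge0}(2e^{-2h})^l\le441\,k_i .
\]
For large $J$ we have $445+4h-J/6\le-J/10$ and $445+4h\le J$. Since
$2^J\le k_i\le4^J$, we conclude that, for all $t\in[0,t_J]$,
\begin{equation}\label{eq:cascade}
\|w(t)\|_{L^2(\omega)}\le\exp(-J2^J/10),\qquad\|w(t)\|_2\le\exp(J4^J).
\end{equation}

Take $V(t,x)=\widetilde V(t_J-t,x)$ and $u_0=w(t_J)/\|w(t_J)\|_2$. Let
$T\le J^2/100$, so that $T\le t_J$. Pairing $u(t)$ with $w(t_J-t)$ as in
\eqref{eq:pairing}, and using \eqref{eq:cascade}, we obtain
\[
\frac14\le\|w(t_J)\|_2\le\exp(J4^J)\,\|u(T)\|_2
+J\exp(-J2^J/10)\,\|f\|_{L^2(q_T)} .
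\]
If $\|f\|_{L^2(q_T)}\le\exp(2^J)$, the last term is at most $1/8$. Then
$\|u(T)\|_2\ge\frac18\exp(-J4^J)\ge\exp(-5^J)$, which is \eqref{eq:lower}.

For the last assertion, take $J=\lfloor\frac19\log_2d\rfloor$. For large $d$
we have $2^J\ge d^{1/10}$ and $J\ge\frac1{10}\log d$.
\end{proof}

\section{Comparison with the free heat equation and with error estimates for
computed controls}\label{sec:comparison}

\subsection{Comparison with the free heat equation}

The cascade needs a potential to create a constant mode at each of its
stages. Without a potential, one logarithm disappears.

\begin{Theorem}\label{thm:free}
Let $v=0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under \ref{A3}, equation \eqref{eq:heat} is
$(5\gamma^{-1/2},0)$-controllable in every time $T\ge C\log(2d/r)$, where $C$
depends only on $\gamma$.
\item For every sufficiently large $d$, there is an open set $\omega$ with
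$\mu(\omega^1)\ge1-d^{-1/50}$ for which the cost of null control is at least
$\exp(d^{1/10})$ in every time $T\le10^{-2}\log d$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Let $w$ solve the heat equation, and put $\mathcal O=\|w\|_{L^2(q_T)}$
and $L=\log(2d/r)$. The proof of Theorem~\ref{thm:meas}, with $M=0$ and time
$1$, gives $\|w(1)\|_2\le e^n\mathcal O$ for an integer $1\le n\le Cd^3$.

The eigenvalues of $-\Delta$ are integers. Write $w(2)=\sum_{k\ge0}g_k$ with
$-\Delta g_k=kg_k$, and let $p(\xi)=\sum_{k\le n}\xi^kg_k$. For $t\ge0$,
\begin{equation}\label{eq:tail}
\|w(2+t)-p(e^{-t})\|_2\le e^{-n(1+t)}\|w(1)\|_2\le e^{-t}\mathcal O .
\end{equation}
With $\xi_0=e^{-(T-2)}$, the substitution $\xi=e^{-t}$ then gives
$\int_{\xi_0}^1\|p(\xi)\|_{L^2(\omega)}^2d\xi\le4\mathcal O^2$.

Let $S=\sup_{[0,1]}\|p(\xi)\|_{L^2(\omega)}$. Expanding $p$ in Legendre
polynomials, we get
\[
S^2\le(n+1)^2\int_0^1\|p(\xi)\|_{L^2(\omega)}^2d\xi
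\le(n+1)^2(4\mathcal O^2+\xi_0S^2).
\]
For $T\ge CL$ we have $(n+1)^2\xi_0\le1/2$, so $S\le3(n+1)\mathcal O$.
Markov's inequality for polynomials of degree at most $n$ on $[0,1]$ reads
$\sup|q'|\le2n^2\sup|q|$. Applying it $k$ times to the scalar components of
$p$ gives $\|g_k\|_{L^2(\omega)}\le(2n^2)^kS$. Next, \eqref{eq:winint} with
$\tau=1$, applied to a multiple of $e^{-kt}g_k$, gives
\[
\|g_k\|_2\le e^k\bigl(2(k+1)/r\bigr)^{C(k+1)}\|g_k\|_{L^2(\omega)} .
\]
Hence $\|g_k\|_2\le e^{C_4kL}\mathcal O$ for $1\le k\le n$.

By \eqref{eq:tail}, it follows that $\|w(2+t)-g_0\|_2\le2\mathcal O$ for
$t\ge C_4L+1$. Suppose that $T\ge C_4L+4$. Since $g_0$ is a constant,
restriction to $(T-1,T)\times\omega$ gives
$\sqrt\gamma\,|g_0|\le3\mathcal O$. Therefore
$\|w(T)\|_2\le5\gamma^{-1/2}\mathcal O$, and Lemma~\ref{lem:dual} with $M=0$
applies.

(ii) Take $J=\lfloor\frac19\log_2d\rfloor$ and the set $\omega$ of
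Theorem~\ref{thm:lower}. Let $k=2^J$ and $u_0=\psi_k(x^{(J)})$. If
$T\le10^{-2}\log d$, then $T\le J/10$. By \eqref{eq:pairing} and
Lemma~\ref{lem:hidden}, a null control satisfies
$e^{-kT}\le\sqrt T\,e^{-Jk/6}\|f\|_{L^2(q_T)}$. Hence
$\|f\|_{L^2(q_T)}\ge e^k\ge\exp(d^{1/10})$ for large $d$.
\end{proof}

\subsection{Comparison with the error estimate for computed controls}

Theorem 3.3 of \cite{KPT} concerns a linear equation with a bounded
potential. It assumes that a computed control becomes exact after a small
change in the control and in the initial datum. Its conclusion bounds the
distance to an exact control, with a constant that depends on the domain.
Under the same hypothesis, in our setting, the control part of this estimate
holds for nonlinear equations with a dimension-free constant.

\begin{Corollary}
Assume \ref{A1}, \ref{A3} and $T\ge C\log^2(2d/r)$, with $C$ and $K$ as in
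Theorem~\ref{thm:main}. Let $u_0,z_0\in L^2(\Omega)$ and
$f_\theta\in L^2(q_T)$. Suppose that $f_\theta+F_\delta$ steers
$u_0+u_\delta$ to $z_0$, where
$\|F_\delta\|_{L^2(q_T)}^2+\|u_\delta\|_2^2\le\delta$. Then some control $f$
steers $u_0$ to $z_0$ and satisfies
\[
\|f-f_\theta\|_{L^2(q_T)}\le(1+K)\sqrt\delta .
\]
For the examples in the last assertion of Theorem~\ref{thm:lower}, with
$T\le10^{-4}\log^2d$, this conclusion fails for every constant smaller than
$\exp(d^{1/10})$.
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(i) to the solution that starts from
$u_0+u_\delta$ with control $f_\theta+F_\delta$. For the second assertion, let
$u_0$ be $\sqrt\delta$ times the datum of Theorem~\ref{thm:lower}, and take
$z_0=0$, $f_\theta=F_\delta=0$ and $u_\delta=-u_0$.
\end{proof}

\subsection{Summary}

Table~\ref{tab:summary} lists the time needed for exact control at a
dimension-free cost, in the worst case over each class. The first two rows
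have matching upper and lower bounds. In the third row a gap remains. By
Lemma~\ref{lem:iter}, it would close at $\log^2d$ if the right side of
\eqref{eq:jensen} could be replaced by $CA\log(2A)$. We do not know whether
this is possible.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|c|c}
\hline
Equation&Control region&Necessary&Sufficient\\
\hline
$v=0$&$\mu(\omega^r)\ge\gamma$&$c\log d$&$C\log d$\\
$M$-Lipschitz $v(t,x,u)$&$\mu(\omega^r)\ge\gamma$&$c\log^2d$&$C\log^2d$\\
$M$-Lipschitz $v(t,x,u)$&$\mu(\omega)\ge\gamma$&$c\log^2d$&$Cd$\\
\hline
\end{tabular}
\medskip
\caption{Worst-case control times on $\T^d$ for large $d$, with $M>0$,
$\gamma\in(0,1)$ and $r\in(0,1]$ fixed.}
\label{tab:summary}
\end{table}

\end{document}
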